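# THE PRICE OF A DENSITY BOUND IN QUADRATIC CHANGE POINT LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A low-rank change in the degree-two coefficients of a density on the $d$-dimensional cube can be located through a learned quadratic contrast. Existing guarantees for this model grow linearly with an upper bound $L$ on the densities, although $L$ is often exponential in $d$. We determine what $L$ actually costs. Put $\Lambda=\min\{\log L,d\}$. For a small jump of Frobenius norm $\kappa$ and rank at most $r$, detection requires $n\kappa^2\asymp d+\Lambda^2$. Learning a contrast that retains half of the jump requires $n\kappa^2\asymp d(r+\Lambda)$. The minimax localization error is of order $\Lambda^2/\kappa^2$ as soon as $n\kappa^2\gtrsim rd+\Lambda^2$. Detection is therefore unaffected up to $L=e^{\sqrt d}$, and optimal localization is possible when only a vanishing fraction of the jump can be retained. One estimator attains this error without knowing $L$, $r$ or $\kappa$. We also find the minimax error for each individual jump. For dense jumps of rank at most $\Lambda$, it is governed by the nuclear norm.

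## 1 INTRODUCTION

Measurements are seldom close to uniform before a change occurs. If $k$ independent sensors each have a marginal density reaching twice the uniform level, their joint density reaches $2^k$. A guarantee proportional to the density bound then becomes uninformative after a few dozen sensors.

Anonymous (2027), which we call the source paper, reduces a low-rank change in degree-two coefficients to a scalar mean change. Its procedure learns a quadratic contrast retaining half of the jump and evaluates it on separate observations. The assumption $f\le L$ controls the noise of both stages. The pilot needs $n\kappa^2\gtrsim rLd$, up to logarithms, and the final error is of order $L/\kappa^2$. We ask how each stage really depends on $L$.

The stages have different answers. With $\Lambda=\min\{\log L,d\}$ and logarithms in $n$ and $d$ omitted from the source bounds, the comparison is as follows.

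| Quantity | Source bound | Minimax order |
|---|---|---|
| $n\kappa^2$ needed for detection | $rLd$ | $d+\Lambda^2$ |
| $n\kappa^2$ needed to retain half the jump | $rLd$ | $d(r+\Lambda)$ |
| Localization error, given enough data | $L/\kappa^2$ | $\Lambda^2/\kappa^2$ |

Two principles that are harmless for fixed $L$ fail when $L$ grows. A contrast need not retain a fixed fraction of the jump in order to localize optimally. The normalized jump itself also need not be the best contrast.

Our contributions are the following:

- Matching bounds establish the three rates in the table, with no further logarithmic factors.
- Shrinking eigenvalues at the noise level of the *uniform* distribution gives optimal localization once $n\kappa^2\gtrsim rd+\Lambda^2$. This can be smaller than the learning threshold by a factor of order $\sqrt d$.
- For each jump, the minimax error is the square of the largest factor by which the jump can be inflated under the density bound. For dense jumps we compute this factor from the spectrum.

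### 1.1 Relation to sub-Gaussian theory and moment inequalities

Replacing $L$ by powers of $\log L$ through Hölder's inequality is the standard argument behind level-$k$ inequalities (O'Donnell, 2014). It gives the observations a sub-Gaussian scale $B$ with $B^2\lesssim\Lambda$. For covariance changes measured in operator norm, Wang et al. (2021) then give error $\Lambda^2\kappa^{-2}\log n$ under the condition $n\kappa^2\gtrsim d\Lambda^2\log n$. Luo et al. (2026) treat general moment changes under the same type of tail assumption. Our results replace the product $d\Lambda^2$ by the sum $d+\Lambda^2$ for bounded rank, and show that the sum is necessary.

Our detection statistic is a split version of that of Chen & Qin (2010). Its term $d$ has a Gaussian counterpart in Cai & Ma (2013). Wang & Shao (2020) localize with related U-statistics under cumulant conditions that we do not impose. Spectral soft thresholding is classical (Koltchinskii et al., 2011), with a threshold chosen to dominate the noise operator norm. Our threshold can be smaller than that norm by a factor of order $\sqrt\Lambda$.

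The inner product estimate in Lemma A.2 is of a kind familiar from the Gap-Hamming problem (Chakrabarti & Regev, 2012). Moments attainable under a density bound form a zonoid trimmed region (Koshevoy & Mosler, 1997). The duality between affine statistics and two-point bounds goes back to Donoho & Liu (1991) and Juditsky & Nemirovski (2009). The moment lower bounds in Appendix C adapt ideas of Hitczenko (1993) and Latała (1999).

## 2 LEARNING A CONTRAST UNDER A LARGE DENSITY BOUND

### 2.1 Represent the change and fix the three tasks

Let $\mu$ be uniform probability measure on $[-1,1]^d$ and $p_2(x)=(3x^2-1)/2$. We use the symmetric feature matrix of the source paper:

$$H_{00}=1,\qquad H_{0j}=\sqrt{3/2}\,x_j,\qquad H_{jj}=\sqrt5\,p_2(x_j),\qquad H_{ij}=3x_ix_j/\sqrt2\quad(1\le i\ne j\le d).$$

Put $M(f)=\mathbb E_fH$. For symmetric $V$, put $g_V=\langle H,V\rangle$ and $q_V=g_V-V_{00}$. Writing $\|\cdot\|_p$ for the $L^p(\mu)$ norm, we have $\mathbb E_\mu q_V=0$ and $\|q_V\|_2^2=\|V\|_{\rm F}^2-V_{00}^2$. The nuclear norm is $\|\cdot\|_*$, and $A_{(r)}$ is a best rank-$r$ approximation of $A$.

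For $e^2\le L\le\infty$, let $\mathcal F_L$ be the set of densities $f\le L$ relative to $\mu$. The observations $X_1,\dots,X_n$ are independent, with $n=8m$. They have density $f_0\in\mathcal F_L$ up to an index $\eta\in[2m,6m]$ and density $f_1\in\mathcal F_L$ afterwards. The jump is $D=M(f_1)-M(f_0)$. The class $\mathcal P$ consists of all such models with $\operatorname{rank}D\le r$ and $\|D\|_{\rm F}\ge\kappa$.

Each of the following tasks must succeed with probability at least $0.9$ under every relevant model.

- *Detection* distinguishes $\mathcal P$ from all models with $f_0=f_1\in\mathcal F_L$.
- *Retention $\rho$* means producing $\widehat V\neq0$ with $\langle D,\widehat V\rangle\ge\rho\|D\|_{\rm F}\|\widehat V\|_{\rm F}$.
- *Localization with error $h$* means $|\widehat\eta-\eta|\le h$. The least achievable $h$ is the minimax error.

All constants are universal. We take $2\le r\le d$ and assume that $d$ exceeds a universal constant.

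### 2.2 Shrink at the uniform noise level

The first and last $m$ observations form the pilot:

$$\widehat D=\frac1m\sum_{i=7m+1}^{8m}H(X_i)-\frac1m\sum_{i=1}^mH(X_i).$$

Let $\Pi_\tau$ clip the eigenvalues of a symmetric matrix to $[-\tau,\tau]$. For a sufficiently large constant $C_0$, our contrast is

$$\widehat V=\widehat D-\Pi_\tau(\widehat D),\qquad \tau=C_0\sqrt{d/n}.\tag{1}$$

### 2.3 Locate the scalar change

Given a contrast $V$, set $Y_i=g_V(X_i)$. Let $\widehat\mu_0,\widehat\mu_1$ be the averages over the anchor blocks $(m,2m]$ and $(6m,7m]$. Following the source paper, choose $\widehat\eta$ to minimize

$$Q(b)=\sum_{2m<i\le b}(Y_i-\widehat\mu_0)^2+\sum_{b<i\le6m}(Y_i-\widehat\mu_1)^2,\qquad 2m\le b\le6m.\tag{2}$$

## 3 FROM THE DENSITY BOUND TO MINIMAX RATES

### 3.1 Noise in the contrast and in the pilot

The source paper bounds the variance of a unit contrast by $L$. Its running example is $g_*=(3/k)(\sum_{i\le k}x_i)(\sum_{k<j\le2k}x_j)$, which turns out to be asymptotically extremal.

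**Theorem 3.1 (Scalar noise).** *For every symmetric $V$,*

$$\sup_{f\in\mathcal F_L}\operatorname{Var}_f(g_V)^{1/2}\asymp\|q_V\|_\Lambda\le C\big(\sqrt\Lambda\|V\|_{\rm F}+\Lambda\|V\|_{\rm op}\big).$$

*As $L\to\infty$, the supremum of $\operatorname{Var}_f(g_V)$ over $d$, $f\in\mathcal F_L$ and $\|V\|_{\rm F}=1$ is $(1+o(1))\log^2L$. The contrasts $g_*$ attain this asymptotic value.*

Lemmas A.1 and C.1 prove the first statement, and Section A.3 proves the second. The pilot error has additional structure, established in Section A.2.

**Theorem 3.2 (Pilot noise).** *Let $n\ge d$. On an enlarged probability space, $\widehat D=D+E_0+E_1$, where for every fixed $f\in\mathcal F_L$,*

$$\mathbb E\|E_0\|_{\rm op}\le C\sqrt{\frac dn},\qquad \mathbb E\|E_1\|_{\rm F}^2\le\frac{Cd\Lambda}n,\qquad \mathbb E\|q_{E_1}\|_{L^2(f)}^2\le\frac{C\Lambda^2(d+\Lambda^2)}n.\tag{3}$$

The term $E_0$ is the pilot error of uniform data, and the threshold in (1) dominates it. The term $E_1$ can be much larger than $D$, which prevents retention. The third bound shows that it nevertheless adds little scalar noise.

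### 3.2 Detection and direction learning

**Theorem 3.3 (Two sample thresholds).** *Let $0<\kappa\le c$.*

*(a) Detection is possible if $n\kappa^2\ge C(d+\Lambda^2)$, and impossible if $n\kappa^2\le c(d+\Lambda^2)$.*

*(b) Retention $1/2$ is achieved by (1) if $n\kappa^2\ge Cd(r+\Lambda)$, and is impossible if $n\kappa^2\le cd(r+\Lambda)$.*

*(c) If $n\kappa^2\ge C(rd+\Lambda^2)$, the best achievable retention is of order $\min\{1,\sqrt{n\kappa^2/(d\Lambda)}\}$. The contrast (1) attains this order.*

Appendices B and D give the upper and lower bounds. Part (a) cannot be obtained by choosing a better fixed threshold for the rank score $\|\widehat D_{(r)}\|_{\rm F}$. For $\Lambda\ge Cr$, that score needs $n\kappa^2\gtrsim d\Lambda$ (Proposition D.1).

### 3.3 Localization below the learning threshold

**Theorem 3.4 (Minimax localization).** *Let $0<\kappa\le c$.*

*(a) The minimax error over $\mathcal P$ is at least $c\min\{n,\Lambda^2/\kappa^2\}$. It is at least $cn$ if $n\kappa^2\le c(d+\Lambda^2)$.*

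*(b) If $n\kappa^2\ge C(rd+\Lambda^2)$, the estimator (1)–(2) has error at most $C\Lambda^2/\kappa^2$.*

*(c) If $n\kappa^2\ge C(d^2/\Lambda^2+\Lambda^2)$, the unshrunk contrast $\widehat D$ has the same guarantee, whatever the rank.*

The proof is in the same two appendices. If the rank is bounded, or if $L\ge e^{\sqrt d}$, optimal localization thus begins within a constant factor of the detection threshold.

### 3.4 The error attached to an individual jump

Define the set of realizable jumps and the inflation factor of $D\ne0$ by

$$\mathcal J_L=\{M(f)-M(g):f,g\in\mathcal F_L\},\qquad t_L(D)=\sup\{t:tD\in\mathcal J_L\}.$$

Let $\lambda_j$ be the nonzero eigenvalues of $D$, with orthonormal eigenvectors $u_j$. Let $t_*(D)$ be the positive solution of

$$\sum_j\min\{t|\lambda_j|,\ t^2\lambda_j^2\}=\Lambda.\tag{4}$$

Call $D$ *dense* if its zeroth row vanishes and the eigenvectors can be chosen with $\|u_j\|_\infty\le2/\sqrt\Lambda$. The real Fourier basis shows that dense matrices have arbitrary spectra of rank at most $d$.

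**Theorem 3.5 (Every jump).**

*(a) If $t_L(D)\ge8$, the minimax error over all models with jump exactly $D$ is of order $\min\{n,t_L(D)^2\}$. A quadratic contrast attains it.*

*(b) Always $t_L(D)\le Ct_*(D)$, and the clipped contrast $\Pi_1(t_*D)$ has error at most $Ct_*^2$. If $D$ is dense, then $t_L(D)\asymp t_*(D)$.*

*(c) Suppose $\operatorname{rank}D\le r$ and $n\ge\max\{d,\,Crd\,t_*^2/\Lambda\}$. A maximizer of $\langle\widehat D_{(r)},V\rangle$ over $\mathcal V=\{V:\|V\|_{\rm op}\le1,\ \|V\|_{\rm F}^2\le\Lambda\}$ has error at most $Ct_*^2$.*

Appendix C gives the proof. The lower bound in (a) applies to all estimators, including those that use nonquadratic features.

## 4 EXAMPLES

**Localization with vanishing retention.** Take $r=2$, $\Lambda=d^{1/4}$ and $n\kappa^2=Cd$. The best achievable retention is of order $d^{-1/8}$, and no fixed threshold for the rank score detects the change. The estimator (1)–(2) still attains the optimal error, which is of order $n/\sqrt d$.

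**Spectral shape.** If $\operatorname{rank}D\le\Lambda$, the inequalities $y-1/4\le\min\{y,y^2\}\le y$ give $t_*\asymp\Lambda/\|D\|_*$. For small dense jumps and large $n$, the minimax error is then of order $\Lambda^2/\|D\|_*^2$. For a small dense jump with $r$ eigenvalues of equal magnitude, (4) gives the order $(\Lambda+\Lambda^2/r)/\|D\|_{\rm F}^2$. At fixed Frobenius norm, higher rank makes localization easier.

**Eigenvalue weights.** Let a small dense $D$ have one eigenvalue $a$ and $k=\lfloor\Lambda\rfloor-1$ eigenvalues $a/\sqrt k$. Clipping gives error of order $\Lambda/a^2$. Since $c\Lambda u_1u_1^\top\in\mathcal J_L$, Lemma C.1 supplies a density under which the contrast $D/\|D\|_{\rm F}$ has variance at least $c\Lambda^2$. Mix this density, with weight $1/2$, into both members of a pair with jump $2D$. The new pair has jump $D$, and the ratio of variance to squared signal for that contrast is at least $c\Lambda^2/a^2$. Weighting by the eigenvalues thus loses a factor of order $\Lambda$ in this ratio.

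**A single interaction.** If only $\mathbb E[x_1x_2]$ changes, the normalized contrast is bounded by $3$. Formula (9) below gives $t_L(D)\asymp1/\|D\|_{\rm F}$ for every $L$, so this jump pays nothing for the density bound.

## 5 DISCUSSION AND CONCLUSION

A density bound is free for detection up to $\log L\asymp\sqrt d$, and for learning the jump up to $\log L\asymp r$. In worst-case precision it always costs $\Lambda^2$. Fixing $L$ hides these differences.

The pointwise bound matters. If one assumes only $\mathrm{KL}(f\|\mu)\le\Lambda$, the minimax error is at least $c\min\{n,d\Lambda/\kappa^2\}$ (Section D.1). Dimension-free localization is then lost even for bounded $\Lambda$.

The source paper's results for multiple changes and temporal dependence use $L$ only through the parameters $v_d$, $\nu^2$ and $B$. By Lemma A.1, they remain valid with $v_d=Cd\Lambda$, $\nu^2=C\Lambda^2$ and $B=C\Lambda$. Our matching bounds concern one small change in independent data. For growing rank and $\Lambda\ll\sqrt d$, we do not determine the localization rate between the detection threshold and the conditions of Theorem 3.4.

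## A CONSEQUENCES OF THE DENSITY BOUND

We use two published estimates. The Hoeffding and Hanson–Wright inequalities (Rudelson & Vershynin, 2013) give, for $p\ge2$,

$$\|\langle w,x\rangle\|_p\le C\sqrt p\,|w|,\qquad \|x^\top Ax-\mathbb E_\mu x^\top Ax\|_p\le C\big(\sqrt p\|A\|_{\rm F}+p\|A\|_{\rm op}\big).\tag{5}$$

The second bound also holds for $q_V$, with $V$ in place of $A$. Indeed, the quadratic coefficient matrix of $q_V$ is a fixed combination of the lower $d\times d$ block of $V$ and its diagonal.

For polynomials $q$ of degree at most two, Carbery & Wright (2001, Theorem 1) give

$$\|q\|_{2p}\le C\|q\|_p\quad(p\ge1),\qquad \|q\|_\infty\le C\|q\|_d.\tag{6}$$

### A.1 Moments, overlaps and coupling

**Lemma A.1 (Moment transfer).** *For $f\in\mathcal F_L$, $a\ge1$ and $\deg q\le2$, we have $\|q\|_{L^a(f)}\le C\|q\|_{a\Lambda}$. Consequently,*

$$\|q_V\|_{L^2(f)}\le C\|q_V\|_\Lambda\le C\big(\sqrt\Lambda\|V\|_{\rm F}+\Lambda\|V\|_{\rm op}\big).\tag{7}$$

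*Also $\|\langle w,x\rangle\|_{L^4(f)}\le C\sqrt\Lambda|w|$ and $\mathbb E_fH^2\preceq Cd\Lambda I$. For $\|V\|_{\rm F}=1$ and integers $a\geq2$, $\mathbb E_f|q_V|^a\le a!(C\Lambda)^a$.*

*Proof.* If $\Lambda=\log L$, then $\|q\|_{L^a(f)}\le\|q\|_{L^{a\Lambda}(f)}\le L^{1/(a\Lambda)}\|q\|_{a\Lambda}\le e\|q\|_{a\Lambda}$. If $\Lambda=d$, use the second part of (6). The scalar bounds now follow from (5) and (6). For a unit vector $(w_0,w)$, the definition of $H$ gives $|H(x)(w_0,w)^\top|^2\le Cd(1+\langle w,x\rangle^2)$. Taking expectations proves the matrix bound. □

**Lemma A.2 (Overlap).** *If $X,X'$ are independent with densities in $\mathcal F_L$, then $(\mathbb E\langle X,X'\rangle^4)^{1/4}\le C(\sqrt d+\Lambda)$.*

*Proof.* The case $\Lambda=d$ is trivial. Otherwise, round the coordinates independently to signs $\varepsilon,\varepsilon'$ with conditional means $X,X'$. The sign vectors have densities $F,F'\le L$ on the uniform Boolean cube. Let $T_\varrho$ be the noise operator with $\varrho=\tanh s$. Jensen's inequality and two-function hypercontractivity (O'Donnell, 2014) give

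$$\mathbb Ee^{s\langle X,X'\rangle}\le\mathbb Ee^{s\langle\varepsilon,\varepsilon'\rangle}=(\cosh s)^d\langle F,T_\varrho F'\rangle\le e^{s^2d/2}\|F\|_{1+|\varrho|}\|F'\|_{1+|\varrho|}\le e^{s^2d/2+2|s|\Lambda}.$$

Take $s=\pm1/(\sqrt d+\Lambda)$. □

**Lemma A.3 (Coupling).** *For $f\in\mathcal F_L$, there is a coupling of $X\sim f$ and $G\sim\mu$ with $\mathbb E|X-G|^4\le C\Lambda^2$.*

*Proof.* Any coupling works when $\Lambda=d$. Otherwise, take a $W_2$-optimal coupling. The measure $\mu$ is the image of Gaussian measure under an injective contraction, so Talagrand (1996) gives $W_2^2(\nu,\mu)\le2\mathrm{KL}(\nu\|\mu)$.

Suppose $\{|X-G|>y\}$ has probability $\pi>0$. Conditioned on this event, the coupling is optimal between its own marginals (Villani, 2009, Theorem 4.6). Both marginals have densities at most $L/\pi$. The triangle inequality through $\mu$ gives $y\le2\sqrt{2\log(L/\pi)}$. Hence $\pi\le Le^{-y^2/8}$, and integration finishes the proof. □

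### A.2 Proof of Theorem 3.2

Direct expansion gives

$$K(x,x'):=\langle H(x),H(x')\rangle-1=3\langle x,x'\rangle+\tfrac92\langle x,x'\rangle^2+\sum_j\chi(x_j,x_j'),$$

where $\chi(a,b)=5p_2(a)p_2(b)-\frac92a^2b^2$. For independent $X,X'$ with densities in $\mathcal F_L$, Lemma A.2 yields $\mathbb EK(X,X')^2\le C(d+\Lambda^2)^2$. The value $q_{\widehat D-D}(x')$ is a sum of the independent variables $\pm K(X_i,x')/m$, each centered. Therefore, for every $n$ and $f\in\mathcal F_L$,

$$\mathbb E\|q_{\widehat D-D}\|_{L^2(f)}^2\le\frac{C(d+\Lambda^2)^2}n,\qquad \mathbb E\langle D,\widehat D-D\rangle^2\le\frac{C\Lambda^2\|D\|_{\rm F}^2}n.\tag{8}$$

The second inequality follows from (7).

Couple each pilot observation with $G_i$ by Lemma A.3, independently across $i$. Let $E_0$ be the pilot matrix computed from the $G_i$. Its zeroth row has expected squared length at most $Cd/n$. Its lower block is a fixed combination of $S$ and $\operatorname{diag}S$, where $S$ is a difference of two sample second-moment matrices of uniform vectors. For $n\ge d$, $\mathbb E\|S\|_{\rm op}\le C\sqrt{d/n}$ (Vershynin, 2018, Theorem 4.7.1). This proves the first bound in (3).

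The remainder $E_1$ is a sum of the independent matrices $\pm(H(X_i)-H(G_i))/m$, each centered. Since $\|H(x)-H(y)\|_{\rm F}\le C\sqrt d|x-y|$, Lemma A.3 gives the second bound.

For the third, let $X'\sim f$ be independent of a coupled pair $(X,G)$, and put $W=X-G$. Then

$$|K(X,X')-K(G,X')|\le C|\langle W,X'\rangle|\big(1+|\langle X,X'\rangle|+|\langle G,X'\rangle|\big)+C\sqrt d|W|.$$

Conditioning on $W$ gives $\mathbb E\langle W,X'\rangle^4\le C\Lambda^2\mathbb E|W|^4\le C\Lambda^4$. By Cauchy–Schwarz and Lemma A.2, the left side has second moment at most $C\Lambda^2(d+\Lambda^2)$. Summing variances over the pilot completes the proof. □

### A.3 The constant in Theorem 3.1

Put $\ell=\log L$ and $z=\sqrt3x$. For $\|V\|_{\rm F}=1$, the off-diagonal quadratic part of $q_V$ is $z^\top Az$, with $\operatorname{tr}A=0$ and $\|A\|_{\rm F}^2\le1/2$. Its extreme eigenvalues $a\ge0\ge-b$ satisfy $a+b\le1$.

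Fix $\epsilon>0$ and let $P$ project onto the eigenvalues of modulus above $\epsilon$. Then $\operatorname{rank}P\le\epsilon^{-2}$. The linear and diagonal parts of $q_V$ are sums of independent bounded terms, with $p$-norms at most $C\sqrt p$. By (5) and Lemma A.1, $q_V-z^\top APz$ has standard deviation at most $C(\sqrt\ell+\epsilon\ell)$ under $f$.

Since $\mathbb E_\mu e^{\langle w,z\rangle}\le e^{|w|^2/2}$, integrating over a Gaussian $w$ gives $\mathbb E_\mu e^{|Pz|^2/(2+2\epsilon)}\le C_\epsilon$. Thus

$$\mathbb P_f\{|Pz|^2>(2+2\epsilon)(\ell+y)\}\le C_\epsilon e^{-y}.$$

As $-b|Pz|^2\le z^\top APz\le a|Pz|^2$, this quadratic form is within $L^2(f)$ distance $C_\epsilon'$ of a variable confined to an interval of length $(2+2\epsilon)\ell$. Its standard deviation is at most $(1+\epsilon)\ell+C_\epsilon'$. Let $L\to\infty$ and then $\epsilon\to0$.

Conversely, $g_*$ is symmetric under $\mu$ and converges in law, as $k\to\infty$, to a product $Z_1Z_2$ of independent standard normals. The Gaussian hazard rate is at most $1+s$, so $\mathbb P(|Z|>s)\ge e^{-s-s^2/2}$. For $y=\ell-2\sqrt\ell$, it follows that $\mathbb P(|Z_1Z_2|>y)\ge e^{-y-2\sqrt y}>1/L$. For large $k$, conditioning $\mu$ on $|g_*|>y$ gives a member of $\mathcal F_L$ with variance at least $y^2$. □

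## B UPPER BOUNDS

**Lemma B.1 (Scalar localization).** *Suppose a fixed contrast has mean jump $\delta>0$ and variance at most $\sigma^2$ in both segments. Then (2) satisfies $\mathbb P(|\widehat\eta-\eta|\ge h)\le C\sigma^2/(h\delta^2)$ for all $h>0$.*

*Proof.* This is a second-moment version of Lemma E.2 of the source paper. We may take $h\le4m$ to be an integer. Both anchor errors are at most $\delta/8$, except with probability $128\sigma^2/(m\delta^2)$. We have

$$Q(\eta+j)-Q(\eta)=2(\widehat\mu_1-\widehat\mu_0)\sum_{i=\eta+1}^{\eta+j}\Big(Y_i-\frac{\widehat\mu_0+\widehat\mu_1}2\Big).$$

On the anchor event, this is nonpositive only if the centered partial sum satisfies $|S_j|\ge3j\delta/8$. The Hájek–Rényi inequality gives $\mathbb P(\max_{j\ge h}|S_j|/j\ge y)\le2\sigma^2/(hy^2)$. Splits to the left of $\eta$ are symmetric. □

In the rest of this section, write $\kappa_D=\|D\|_{\rm F}$ and $E=\widehat D-D$.

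**Detection.** Compute an independent copy $\widehat D'=D+E'$ from the anchor blocks. Declare a change when $\langle\widehat D,\widehat D'\rangle>\kappa^2/2$. The statistic has mean $\kappa_D^2$. Conditioning on $E$ gives $\mathbb E\langle E,E'\rangle^2\le m^{-1}\sum_{a=0,1}\mathbb E\|q_E\|_{L^2(f_a)}^2$. By (8), the variance of the statistic is at most

$$C\Lambda^2\kappa_D^2/n+C(d+\Lambda^2)^2/n^2.$$

Chebyshev's inequality, for $\kappa_D=0$ and for $\kappa_D\ge\kappa$, proves the upper bound in Theorem 3.3(a).

**Retention.** Suppose $n\kappa^2\ge C(rd+\Lambda^2)$, so that $n\ge d$. By Markov's inequality, with probability at least $0.95$ we have $\|E_0\|_{\rm op}\le\tau$, and the other quantities in (3) and (8) are at most a constant times their bounds, for both $f_0$ and $f_1$. On this event,

$$\langle D,\widehat V\rangle=\kappa_D^2+\langle D,E\rangle-\langle D,\Pi_\tau(\widehat D)\rangle\ge\kappa_D^2-\frac{C\Lambda\kappa_D}{\sqrt n}-\tau\sqrt r\,\kappa_D\ge\tfrac34\kappa_D^2.$$

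The norm $\|\widehat V\|_{\rm F}$ is the distance from $\widehat D$ to the operator ball of radius $\tau$. That ball contains $E_0$, so

$$\|\widehat V\|_{\rm F}\le\|D+E_1\|_{\rm F}\le\kappa_D+C\sqrt{d\Lambda/n}.$$

These two displays prove the achievability statements in Theorem 3.3(b) and (c).

**Localization.** On the same event, write

$$\widehat V=D+E_1+R,\qquad R=E_0-\Pi_\tau(\widehat D).$$

Then $\|R\|_{\rm op}\le2\tau$. The preceding norm bound also gives $\|R\|_{\rm F}\le2\|D+E_1\|_{\rm F}$. Apply (7) to $D$ and $R$, and the third bound of (3) to $E_1$. For $a=0,1$,

$$\|q_{\widehat V}\|_{L^2(f_a)}\le C\Big[\Lambda\kappa_D+\Lambda\sqrt{\frac{d+\Lambda^2}n}+\sqrt\Lambda\Big(\kappa_D+\sqrt{\frac{d\Lambda}n}\Big)+\Lambda\tau\Big]\le C\Lambda\kappa_D.$$

Condition on the pilot and apply Lemma B.1 with $\delta\ge3\kappa_D^2/4$. This proves Theorem 3.4(b).

Under the condition of Theorem 3.4(c), (7) and (8) show that, with probability $0.95$, the contrast $\widehat D$ has signal at least $3\kappa_D^2/4$ and noise at most $C\Lambda\kappa_D+C(d+\Lambda^2)/\sqrt n\le C\Lambda\kappa_D$. Lemma B.1 applies again. □

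## C REALIZABLE JUMPS

### C.1 Duality and proof of Theorem 3.5(a)

**Lemma C.1 (Support function).** *Let $h_L(V)=\sup_{J\in\mathcal J_L}\langle J,V\rangle$. Then $h_L(V)\asymp\|q_V\|_\Lambda\asymp\sup_{f\in\mathcal F_L}\operatorname{Var}_f(g_V)^{1/2}$.*

*Proof.* Write $q=q_V$. Inequality (7) bounds both outer quantities by $C\|q\|_\Lambda$. The variance under $(f+g)/2$ is at least $(\mathbb E_fq-\mathbb E_gq)^2/4$, so it remains to bound $h_L$ below.

Paley–Zygmund applied to $|q|^p$, together with (6), gives $\mu\{|q|\ge\|q\|_p/2\}\ge2e^{-C_1p}$ for $p\ge1$. On a subset of measure at least $e^{-C_1p}$, the sign of $q$ is also constant. Let $f$ be the normalized indicator of this subset, and take $g=1$.

If $\Lambda\ge C_1$, choose $p=\Lambda/C_1$, so that $f\le L$. Otherwise choose $p=1$ and replace $f$ by $1-e^{-C_1}+e^{-C_1}f\le2$. In both cases, (6) gives $|\mathbb E_fq|\ge c\|q\|_\Lambda$. □

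The set $\mathcal J_L$ is convex and symmetric. By Lemma C.1, it has nonempty interior among matrices with zero $00$ entry. The bipolar theorem yields

$$t_L(D)=\inf_{\langle D,V\rangle>0}\frac{h_L(V)}{\langle D,V\rangle}\asymp\inf_{\langle D,V\rangle>0}\frac{\|q_V\|_\Lambda}{\langle D,V\rangle}.\tag{9}$$

A near minimizer has error at most $Ct_L(D)^2$ by (7) and Lemma B.1.

For the lower bound, put $t=t_L(D)\ge8$ and choose $f,g\in\mathcal F_L$ with $M(f)-M(g)=tD/2$. The densities

$$f_0=\frac{f+g}2,\qquad f_1=f_0+\frac2t(f-g)\tag{10}$$

are convex combinations of $f$ and $g$, and their jump is $D$. Since $|f-g|\le2f_0$, we have $\mathrm{KL}(f_1\|f_0)\le\chi^2(f_1\|f_0)\le16/t^2$.

Let $h=\lfloor\min\{n/2,t^2/32\}\rfloor$. By Pinsker's inequality, the models with changes at $2m$ and $2m+h$ are within total variation $1/2$. No estimator has error below $h/2$ with probability $0.9$ under both. □

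### C.2 Proof of Theorem 3.5(b)

Put $t=t_*(D)$ and $V=\Pi_1(tD)$. Equation (4) gives $\langle D,V\rangle=\Lambda/t$ and $V\in\mathcal V$. Hence $\|q_V\|_\Lambda\le C\Lambda$. Formula (9) and Lemma B.1 prove the first two assertions.

Now let $D$ be dense. By (9), it suffices to show $\langle tD,V\rangle\le C\|q_V\|_\Lambda$ for every $V$.

*Test functions.* Let $\xi_j$ be independent and centered under $\mu$, with $|\xi_j|\le1$. For $\|w\|_\infty\le5$ and $|w|^2\le25\Lambda$, put $\phi=\prod_j(1+w_j\xi_j/5)$. Let $s=1/(\Lambda-1)\le1$. The inequality $(1+y)^{1+s}\le1+(1+s)y+sy^2$, valid for $y\ge-1$, gives $\mathbb E_\mu\phi^{1+s}\le e^{s\Lambda}$. By Hölder's inequality,

$$|\mathbb E_\mu\phi q|\le e\|q\|_\Lambda\quad\text{for every }q.\tag{11}$$

*Decomposition.* Write $tD=A+B$, where $A$ carries the eigenvalues of modulus above one. Then $\|A\|_*\le\Lambda$, $\|B\|_{\rm op}\le1$ and $\|B\|_{\rm F}^2\le\Lambda$.

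Let $V^\circ$ be the off-diagonal part of the lower block of $V$. Put $q^{\rm d}=\sqrt5\sum_{j\geq1}V_{jj}p_2(x_j)$ and $q^\circ=(3/\sqrt2)x^\top V^\circ x$. The function $q^{\rm d}$ is the conditional expectation of $q_V$ given $(|x_j|)_j$, and $q^{\rm d}+q^\circ$ is the even part of $q_V$. Both $q^{\rm d}$ and $q^\circ$ therefore have $\Lambda$-norm at most $2\|q_V\|_\Lambda$.

*The diagonal.* Since $D$ is dense, $\|\operatorname{diag}A\|_\infty\le4$. Also $\|\operatorname{diag}A\|_1\le\Lambda$. Thus $w=\operatorname{diag}(tD)$ is admissible in (11). Taking $\xi_j=p_2(x_j)$ gives $\sum_jtD_{jj}V_{jj}\le C\|q^{\rm d}\|_\Lambda$.

*Large eigenvalues.* For each eigenvector $u$, take $w=\sqrt\Lambda u$ and $\xi_j=x_j$. Then (11) gives $\Lambda|u^\top V^\circ u|\le C\|q^\circ\|_\Lambda$. Since $\|A\|_*\le\Lambda$, we obtain $\langle A,V^\circ\rangle\le C\|q^\circ\|_\Lambda$.

*Small eigenvalues.* Fix $I\subseteq\{1,\dots,d\}$. For $j\in I$, put $\zeta_j=\sum_{i\notin I}V_{ij}x_i$, with $i$ ranging over $\{1,\dots,d\}$. The function $q^I=3\sqrt2\sum_{j\in I}x_j\zeta_j$ is the odd part of $q^\circ$ under $x_I\mapsto-x_I$, so $\|q^I\|_\Lambda\le\|q^\circ\|_\Lambda$.

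Let $w_j$ be the length of row $j$ of $B$. Then $w_j\le1$ and $|w|^2\le\Lambda$. Take $\xi_j=x_j\operatorname{sign}\zeta_j$ for $j\in I$. The bound on $\mathbb E_\mu\phi^{1+s}$ holds conditionally on $x_{I^c}$, so (11) still applies. With (6) and Cauchy–Schwarz,

$$C\|q^\circ\|_\Lambda\ge\sum_{j\in I}w_j\|\zeta_j\|_1\ge c\sum_{j\in I}w_j\Big(\sum_{i\notin I}V_{ij}^2\Big)^{1/2}\ge c\sum_{j\in I,\,i\notin I}B_{ij}V_{ij}.$$

Averaging over a uniformly random $I$ turns the last sum into $\langle B,V^\circ\rangle/4$. Adding the three estimates completes the proof. □

### C.3 Proof of Theorem 3.5(c)

Let $R=\widehat D_{(r)}-D$, which has rank at most $2r$. Optimality of the truncation gives $\|R\|_{\rm F}^2\le2\langle E_0+E_1,R\rangle$. By Theorem 3.2, with probability at least $0.95$,

$$\|R\|_{\rm F}\le2\sqrt{2r}\|E_0\|_{\rm op}+2\|E_1\|_{\rm F}\le C\sqrt{d(r+\Lambda)/n}.\tag{12}$$

For every $V\in\mathcal V$, it follows that

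$$|\langle R,V\rangle|\le\sqrt{\min\{2r,\Lambda\}}\,\|R\|_{\rm F}\le C\sqrt{dr\Lambda/n}\le\Lambda/(4t_*).$$

The set $\mathcal V$ contains a contrast with signal $\Lambda/t_*$. The empirical maximizer therefore has signal at least $\Lambda/(2t_*)$, and its noise is at most $C\Lambda$ by (7). Apply Lemma B.1. □

## D LOWER BOUNDS

### D.1 The term $\Lambda^2$

Take $D=\kappa uu^\top$ with $u=(0,d^{-1/2},\dots,d^{-1/2})$. This jump is dense and $t_*=\Lambda/\kappa$. Theorem 3.5 gives the first claim of Theorem 3.4(a). If $n\kappa^2\le c\Lambda^2$, the model (10) is also within total variation $1/2$ of the constant model $f_0$. Detection is then impossible.

For the entropy statement in Section 5, let $\epsilon=\Lambda/d$. Construct (10) with bound $e^d$ and jump $D/\epsilon$, so that $t\ge c\Lambda/\kappa$. Replace each $f_a$ by $1-\epsilon+\epsilon f_a$, which makes the jump $D$. By convexity, each new density has relative entropy at most $\epsilon d=\Lambda$ from $\mu$. The relative entropy of the second from the first is at most $16\epsilon/t^2\le C\kappa^2/(d\Lambda)$. The same two-point argument applies.

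### D.2 The terms $d$, $d\Lambda$ and $rd$

We adapt the sign family of the source paper. Let $x,y$ be disjoint groups of $k=\lfloor d/2\rfloor$ coordinates. For $u\in\{\pm1\}^k$, the variable

$$Z_u(x)=k^{-1/2}\sum_ju_j\Phi^{-1}\big((1+x_j)/2\big)$$

is standard normal under $\mu$. For $u,v\in\{\pm1\}^k$, $0\le s\le\sqrt\Lambda/2$ and $0\le\theta\le1$, define

$$f_0=\frac{\mathbf 1\{|Z_u(x)|>s\}}{\mathbb P(|Z|>s)},\qquad f_1=f_0\big(1+\theta\operatorname{sign}Z_u(x)\operatorname{sign}Z_v(y)\big).\tag{13}$$

Both densities are at most $2e^{s+s^2/2}\le L$. Their difference is odd in $x$ and odd in $y$, so only the cross block of $M$ changes. Gaussian conditioning gives

$$\mathbb E_\mu[x_j\mid Z_u=z]=u_j\big(2\Phi(z/\sqrt{2k-1})-1\big).$$

The cross block of $D$ is therefore $(3/\sqrt2)\theta m_sm_0uv^\top$, where

$$m_s=\mathbb E\big[2\Phi(|Z|/\sqrt{2k-1})-1\,\big|\,|Z|>s\big]\ge c(1+s)/\sqrt k.$$

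Thus $D$ has rank two and $\|D\|_{\rm F}=3\theta km_sm_0$. We choose $\theta\le C\kappa/(1+s)$ to make this norm equal to $\kappa$.

**Detection needs $d$.** Take $s=0$, so that $f_0=1$, and draw $u,v$ uniformly. For a second draw $u',v'$, put $\alpha=\langle u,u'\rangle/k$ and $\beta=\langle v,v'\rangle/k$. Then

$$\int f_1f_1'\,d\mu=1+\frac{4\theta^2}{\pi^2}\arcsin\alpha\,\arcsin\beta\le e^{\theta^2(\alpha^2+\beta^2)/2}.$$

Since $\mathbb Ee^{a\alpha^2}\le(1-2a/k)^{-1/2}$ for $0\le a<k/2$, the mixture satisfies $1+\chi^2\le(1-n\theta^2/k)^{-1}$ relative to $\mu^{\otimes n}$. If $n\kappa^2\le cd$, it is within total variation $1/4$ of $\mu^{\otimes n}$ for every $\eta$. This rules out detection. Comparing $\eta=2m$ with $\eta=6m$ rules out error below $n/4$. Together with Section D.1, this completes Theorems 3.3(a) and 3.4(a).

**Retention needs $d\Lambda$ and $rd$.** Suppose $D/\kappa=N^{-1/2}\sum_{j\le N}v_jB_j$, with orthonormal matrices $B_j$ and uniform signs $v_j$. For each fixed unit $V$, we have $\mathbb E\exp(N\langle V,D/\kappa\rangle^2/4)\le\sqrt2$. The variational formula for relative entropy shows that every unit-norm estimator satisfies

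$$\mathbb E\langle\widehat V,D/\kappa\rangle^2\le4\big(1+I(v;X_1,\dots,X_n)\big)/N.\tag{14}$$

First use (13) with $s=\sqrt\Lambda/2$ and fixed $u$. Here $N=k$, and $f_0$ does not depend on $v$. Hence $I\le n\theta^2\le Cn\kappa^2/\Lambda$, and (14) is at most $C(1+n\kappa^2/\Lambda)/d$. Markov's inequality completes Theorem 3.3(c), and rules out retention $1/2$ when $n\kappa^2\le cd\Lambda$.

Next let $V_v$ be the symmetric unit matrix formed from an off-diagonal $\lfloor r/2\rfloor\times k$ block of uniform signs. It has rank at most $r$, and $N\ge crd$. Formula (9) with bound $e^2$ gives densities $f,g\le e^2$ such that $M(f)-M(g)=c_1V_v$. Take $f_0=1$ and $f_1=1+(\kappa/c_1)(f-g)$, which lies in $[0,2]$ for small $\kappa$. Now $I\le Cn\kappa^2$, and (14) rules out retention $1/2$ when $n\kappa^2\le crd$. This completes Theorem 3.3(b). □

### D.3 The rank score

**Proposition D.1.** *Suppose $\kappa\le c$, $n\ge d$, $\Lambda\ge Cr$ and $n\kappa^2\le cd\Lambda$. No test that rejects when $\|\widehat D_{(r)}\|_{\rm F}$ exceeds a deterministic threshold solves detection.*

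*Proof.* Under (13) with $s=0$, both densities are at most $e^2$. By (12), the score is at most $\kappa+C\sqrt{rd/n}$ with probability $0.95$.

For the null model, let $w$ be the constant unit vector on the first group. Inequality (11), with weights $\sqrt\Lambda w$, gives $\|\langle w,x\rangle\|_\Lambda\ge c\sqrt\Lambda$. The construction in Lemma C.1 provides a density in $\mathcal F_L$ that depends only on this group and is supported on $|\langle w,x\rangle|\ge c\sqrt\Lambda$. Use it in both segments.

Given the first-group observations, the $k$ second-group entries of $\widehat Dw$ are independent and identically distributed. They are centered, with variance at least $c\Lambda/n$ and kurtosis at most $3$. By Chebyshev's inequality, the score is at least $|\widehat Dw|\ge c\sqrt{d\Lambda/n}$ with probability $1/2$. Under the stated conditions this exceeds the bound for the alternative, so no threshold controls both errors. □
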